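# Functionals of volatility: No online estimator is superefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real Itô semimartingale is sampled with a mesh $\Delta_n$ going to zero, and one wishes to estimate the integral of a function of its volatility. Jacod and Rosenbaum constructed estimators whose asymptotic variance matches the parametric bound. Such a bound can usually be beaten at any chosen model by Hodges' device. We prove that it cannot be beaten by an estimator which uses at time $t$ only the data available at time $t$, and whose largest error over time is $O_P(\sqrt{\Delta_n})$ under each fixed model. Whenever such an estimator has a central limit theorem of the usual form, its conditional variance is almost surely at least that of Jacod and Rosenbaum, on every time interval. This holds at every model of a class allowing for leverage, jumps and degenerate volatility. The estimator is not assumed regular, and there is no exceptional set of models. Examples show that none of the hypotheses on the estimator can be dropped.

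## 1. Introduction

Suppose that a real process $X$ is recorded at the times $i\Delta_n\in[0,1]$, where $\Delta_n\to0$. For this introduction take $dX_t=b_t\,dt+\sigma_t\,dW_t$. Many quantities of interest, among them the integrated volatility and the quarticity, have the form

$$V(g)_t=\int_0^t g(c_s)\,ds,\qquad c_s=\sigma_s^2 .$$

When $c$ is an Itô semimartingale and $g$ is smooth, Jacod and Rosenbaum [8] give estimators $V^n$ for which, stably in law and as processes,

$$\frac{V^n-V(g)}{\sqrt{\Delta_n}}\Longrightarrow Z. \tag{1.1}$$

Conditionally on the original $\sigma$-field, $Z$ is a continuous centered Gaussian martingale with variance

$$V(\bar h)_t,\qquad\text{where }\bar h(x)=2x^2g'(x)^2. \tag{1.2}$$

The same variance has since been obtained with jackknife and kernel estimators [11, 4]. Results of two kinds support the view that it is the best possible.

1. One can restrict the competition to regular estimators, or judge an estimator by its worst behavior over shrinking neighborhoods, following Hájek [6]. Bounds of this type for volatility functionals are given by Renault, Sarisoy and Werker [12] and by Li and Liu [10].

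2. One can average over the parameter. In parametric models the points of superefficiency form a null set [9, 2], and Vovk [13] shows that this set is countable for a real parameter. In a similar spirit, Clément, Delattre and Gloter [3] prove a convolution theorem for diffusions whose volatility depends on a nondegenerate Brownian factor independent of $W$.

Section 3.3 of [8] uses both kinds of argument on submodels, and leaves a general theory open. Neither kind says what a nonregular estimator can do at a given model without such a factor. This is the situation for deterministic, local, path-dependent or pure-jump volatility.

There seems to be a good reason for this. Fix $x_0>0$, and report $tg(x_0)$ instead of $V^n_t$ whenever the two differ by less than $\Delta_n^{1/4}$. For a given $t$, this Hodges estimator has a central limit theorem under every model. Its asymptotic variance never exceeds (1.2), and it is zero in the toy model $X=\sqrt{x_0}\,W$.

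However, (1.1) has two features which play no role in the results above. The estimator is *online*, meaning that $V^n_t$ uses only the data up to time $t$, and the convergence is *functional* in $t$. A Hodges estimator can have either feature. Can it have both?

We show that it cannot. Among online estimators with a limit theorem of the form (1.1), the variance (1.2) is the smallest one at every model. Thus Fisher's original claim, that the information bound holds for all asymptotically normal estimators at all parameter values, is true in this setting.

The proof has two parts. First, an estimator with too small a variance makes very large errors under some local perturbation of the volatility. This is a Neyman–Pearson argument in the tails, of the kind used by Bahadur [1, 2] and Vovk [13]. We then place infinitely many perturbations in a single model, as in the gliding hump proof of the uniform boundedness principle. They accumulate *backward* in time, so an online estimator meets each of them before it has seen any of the larger ones.

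The second part is the construction of the perturbations. A general semimartingale has no usable likelihood, and rescaling $\sigma$ need not give a contiguous model, because the future of $X$ may carry information about its past volatility. We change the drift instead. By adding bridges and changing time between observations, we then produce a process which has *exactly the same observations* and a larger volatility.

Section 2 gives the assumptions, Section 3 the results and examples, and Section 4 the proofs. As in the discussion of optimality in [8], $X$ is one-dimensional throughout.

## 2. Setting and assumptions

Each model has its own space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, which satisfies the usual conditions and is standard Borel up to completion. It carries a Brownian motion $W$ and a Poisson measure $\mu$ on $\mathbb R_+\times E$ with compensator $\nu=dt\otimes\lambda(dz)$. We also write $\mathbb P$ for the probability on an extension which carries a stable limit.

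A predictable function $\delta(\omega,t,z)$ is called *$r$-dominated* if $|\delta|^r\wedge1\le J_m(z)$ for $t\le\tau_m$, where the stopping times $\tau_m$ increase to $\infty$ and the $J_m$ are bounded and $\lambda$-integrable (with $0^0=0$). We fix $r\in[0,1)$ and suppose that

$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\delta\star\mu_t, \tag{2.1}$$

where $\delta$ is $r$-dominated. The drift relative to the usual truncation is $b^\circ=b+\int\delta1_{\{|\delta|\le1\}}\,d\lambda$.

A process $Y$ is of *type* (H) if

$$Y_t=Y_0+\int_0^tb^Y_s\,ds+M^Y_t+\delta^Y1_{\{|\delta^Y|\le1\}}\star(\mu-\nu)_t+\delta^Y1_{\{|\delta^Y|>1\}}\star\mu_t,$$

where $M^Y$ is a continuous local martingale, $b^Y$ and $d\langle M^Y\rangle/dt$ are locally bounded, and $\delta^Y$ is $2$-dominated.

**Assumption (A-$r$).** We have (2.1), the paths of $b$ and $b^\circ$ have left and right limits, and $c=\sigma^2$ is of type (H).

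Up to the choice of versions of the drifts, this is the assumption of [8]. We denote by $\mathcal A_r$ the class of these models. The slightly larger class $\overline{\mathcal A}_r$ is obtained by asking only that $\int_0^1(b^c_s)^2ds<\infty$ a.s., instead of the local boundedness of $b^c$. In both classes $c$ may vanish and may depend on $W$ and $\mu$ in any way.

One version of our result uses a customary condition on the leverage $\Lambda_t=\sigma_t\,d\langle M^c,W\rangle_t/dt$.

**Assumption (L).** The process $\Lambda$ has a version of type (H).

## 3. The results

### 3.1. The benchmark

Suppose that $g$ is $C^3$ and that, for some $p\ge3$,

$$|g^{(j)}(x)|\le K(1+x^{p-j}),\qquad j=0,1,2,3. \tag{3.1}$$

Take integers $k_n$ with $k_n^3\Delta_n\to\infty$ and $k_n^2\Delta_n\to0$. Take $u_n\asymp\Delta_n^\varpi$ with $\frac{2p-1}{2(2p-r)}\le\varpi<\frac12$. With $\Delta^n_iX=X_{i\Delta_n}-X_{(i-1)\Delta_n}$, the nonoverlapping estimator of [8] is

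$$V^n_t=k_n\Delta_n\sum_{i=0}^{[t/k_n\Delta_n]-1}\Big(g(\hat c_i)-\frac{g''(\hat c_i)\,\hat c_i^{\,2}}{k_n}\Big),\qquad \hat c_i=\frac1{k_n\Delta_n}\sum_{j=1}^{k_n}(\Delta^n_{ik_n+j}X)^21_{\{|\Delta^n_{ik_n+j}X|\le u_n\}}.$$

Theorem 3.2 of [8] states that (1.1) and (1.2) hold for all $X\in\mathcal A_r$. We record a small extension.

**Proposition 3.1.** *Under these conditions, (1.1) and (1.2) hold for all $X\in\overline{\mathcal A}_r$.*

### 3.2. Optimality at every model

Let $(T^n_t)_{t\in[0,1]}$ be jointly measurable estimators, and put $Z^n=(T^n-V(g))/\sqrt{\Delta_n}$. We say that they have **Property $\mathcal R$** over a class $\mathcal C$ if:

1. $T^n_t$ is a function of $(X_{i\Delta_n}:i\Delta_n\le t)$;
2. for each fixed $X\in\mathcal C$, the sequence $\sup_{t\le1}|Z^n_t|$ is bounded in probability.

No uniformity in $X$ is required. Any online estimator with a functional central limit theorem at the rate $1/\sqrt{\Delta_n}$ over $\mathcal C$ has this property.

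**Theorem 3.2.** *Let $g$ be $C^1$ on $[0,\infty)$, and assume one of the following:*

(i) *$T^n$ has Property $\mathcal R$ over $\overline{\mathcal A}_r$, and $X\in\overline{\mathcal A}_r$;*

(ii) *$T^n$ has Property $\mathcal R$ over $\mathcal A_r$, and $X\in\mathcal A_r$ satisfies* (L).

*Suppose that, for this $X$, the processes $Z^n$ converge stably in the finite-dimensional sense to a process $Z'$. Suppose also that, conditionally on $\mathcal F$, $Z'$ is Gaussian with independent increments, with variance $A_t$ and any mean. Then, almost surely,*

$$A_t-A_s\ \ge\ 2\int_s^tc_u^2\,g'(c_u)^2\,du\qquad\text{for all }0\le s\le t\le1. \tag{3.2}$$

Together with Proposition 3.1, this says that $V^n$ is best at every member of $\overline{\mathcal A}_r$.

The theorem follows from a local statement in which the limit is arbitrary. Define the *tail variance* of an increment of $Z'$ by

$$\Sigma(s,t)=\inf\big\{v>0:\ \mathbb P(|Z'_t-Z'_s|\ge x\mid\mathcal F)\le e^{-x^2/2v}\text{ for all large }x\big\},$$

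with $\inf\emptyset=\infty$. For a conditionally Gaussian increment this is the conditional variance.

**Theorem 3.3.** *Let $g$ be $C^1$, assume* (i) *or* (ii)*, and suppose that $Z^n$ converges stably in the finite-dimensional sense to some process $Z'$. Then for every $\tau\in[0,1)$ and every $\iota>0$,*

$$\lim_{\varepsilon\to0}\mathbb P\Big(\frac{\Sigma(\tau+\varepsilon,\tau+2\varepsilon)}{\varepsilon}<\bar h(c_\tau)-\iota\Big)=0.$$

The usual consequences of a convolution theorem now hold without regularity.

**Corollary 3.4.** *Assume (3.1) and the hypotheses of Theorem 3.2, with $Z'$ conditionally centered.*

(a) *$Z'$ has the same conditional finite-dimensional laws as $Z+Z''$, for a process $Z''$ conditionally independent of $Z$.*

(b) *Suppose that the normalized errors of $V^n$ and $T^n$ converge jointly, and that the limit $(Z,Z')$ is conditionally Gaussian with independent increments. Then $Z'-Z$ is conditionally independent of $Z$. If moreover $A_t=V(\bar h)_t$ a.s., then $T^n_t-V^n_t=o_P(\sqrt{\Delta_n})$.*

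**Remark 3.5.** If $X$ is continuous, so are all the processes which the proof substitutes for it. Property $\mathcal R$ is then needed only over the continuous members of the class, so estimators which are not robust to jumps are also covered.

**Remark 3.6.** The proof uses a scalar time change, and we make no claim for multidimensional $X$.

**Example 3.7.** For $g(x)=x$, the truncated realized variance, with asymptotic variance $2\int_0^tc_s^2ds$, cannot be improved upon at any model in the sense of Theorem 3.2. The same is true of the variance $8\int_0^tc_s^4ds$ for the quarticity.

**Example 3.8 (No oracle property).** Take $g(x)=x$ and the parametric model $dX_t=\sqrt{\vartheta F'(t)}\,dW_t$. Here $F$ is smooth and known, $F(0)=0$, and $F'$ is positive and strictly increasing. The online maximum likelihood estimator of $\vartheta F(t)$ has limiting error $\sqrt2\,\vartheta F(t)B_t/t$, with $B$ a Brownian motion. Its local variance at $\tau>0$ is $2\vartheta^2F(\tau)^2/\tau^2$, which is less than $\bar h(c_\tau)$. By Theorem 3.3, no estimator with Property $\mathcal R$ has this limit, even for a single $\vartheta$.

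### 3.3. The role of the hypotheses

Assume (3.1) and fix $x_0$ with $\bar h(x_0)>0$. Put

$$Y^n_t=\frac{V^n_t-tg(x_0)}{\sqrt{\Delta_n}},\qquad S=\inf\{t:V(g)_t\ne tg(x_0)\}\wedge1,\qquad S_n=\inf\{t:|Y^n_t|>M_n\},$$

for levels $M_n$ specified below. On $[0,S]$ the process $Y^n$ is the normalized error of $V^n$, and the two have the same jumps on $[0,1]$. Each of the following estimators beats (1.2) at $t=1$ in the toy model $c\equiv x_0$. All the limits follow from (1.1).

**(a) Not online.** Let $T^n_t=tg(x_0)$ for all $t$ if $\sup_{t\le1}|Y^n_t|\le\Delta_n^{-1/4}$, and let $T^n=V^n$ otherwise. In every model, $Z^n$ converges functionally to $Z1_{\{S<1\}}$.

**(b) Not uniform in time.** Let $M_n\to\infty$ with $M_n\sqrt{\Delta_n}\to0$, and set

$$T^n_t=V^n_t-\sqrt{\Delta_n}\,Y^n_{t\wedge(2S_n-t)^+}.$$

This estimator is online. We have $\mathbb P(S_n>S)\to1$, and $S_n\to S$ in probability on $\{S<1\}$. So in every model $Z^n$ converges in the finite-dimensional sense to $Z_t-Z_{t\wedge(2S-t)^+}$. This limit is conditionally a continuous Gaussian martingale, and it vanishes in the toy model. Moreover $\sup_t|Z^n_t|\le M_n+O_P(1)$. Hence Theorem 3.2 fails if the rate in Property $\mathcal R$ is relaxed by any diverging factor.

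**(c) Dependent increments.** Set

$$T^n_t=V^n_t-(2t-1)^+\sqrt{\Delta_n}\,Y^n_{1/2}\,1_{\{|Y^n_{1/2}|\le\Delta_n^{-1/4}\}}.$$

Property $\mathcal R$ holds. In the toy model the limit is the Gaussian process $Z_t-(2t-1)^+Z_{1/2}$, whose variance at $t=1$ is half of (1.2).

**(d) Not Gaussian.** Let $M_n=M$ be constant and set $T^n_t=V^n_t-\sqrt{\Delta_n}\,Y^n_{t\wedge S_n}$. Property $\mathcal R$ holds. In the toy model the limit is the martingale $Z_t-Z_{t\wedge S_\infty}$, where $S_\infty$ is the exit time of $Z$ from $[-M,M]$. Its variance is arbitrarily small when $M$ is large. So the tail variance in Theorem 3.3 cannot be replaced by the variance.

## 4. Proofs

Sections 4.1 to 4.5 prove Theorem 3.3 by contradiction. We write $\mathcal C=\overline{\mathcal A}_r$ in case (i) and $\mathcal C=\mathcal A_r$ in case (ii). We put $f(x)=xg'(x)$, so that $\bar h=2f^2$. Constants $K$ may change from line to line.

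### 4.1. Reduction and localization

Suppose that the conclusion fails for some $\tau$ and $\iota$, and write

$$s=\tau+\varepsilon,\qquad e=\tau+2\varepsilon.$$

Discard an event of small probability on which $|f(c_\tau)|$ is large, and cut the remaining range of $f(c_\tau)$ into finitely many short intervals. After changing the signs of $g$ and $T^n$ if necessary, we find numbers

$$0<y<y_1,\qquad 0<\alpha<2y^2,$$

such that $\mathbb P(\Sigma(s,e)<\alpha\varepsilon,\ f(c_\tau)>y_1)$ stays away from $0$ along a sequence $\varepsilon\to0$. On these events $c_\tau>0$.

By changing the sign of $dW$ where $\sigma<0$, we may take $\sigma=\sqrt c$. For an integer $N$, let $\zeta$ be the first time $t\ge\tau$ at which one of the following occurs:

- $c_t\notin(1/N,N)$;
- one of the localizing times of index $N$ has been reached;
- $\int_\tau^t(b^c_u)^2du$, or one of the locally bounded processes in our assumptions, exceeds $N$ in absolute value.

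The event $\Gamma=\{\zeta>\tau\}$ belongs to $\mathcal F_\tau$ and increases to $\{c_\tau>0\}$ as $N\to\infty$. We fix a large $N$. By the right-continuity of $c$, there are $\pi>0$ and arbitrarily small $\varepsilon$ such that

$$\mathbb P(G_\varepsilon\mid\Gamma)>\pi,\qquad G_\varepsilon=\{\Sigma(s,e)<\alpha\varepsilon,\ \zeta>e,\ f(c)>y_1\text{ on }[s,e]\}. \tag{4.1}$$

Let $\psi>0$ be smooth, constant outside a compact set, and equal to $\sqrt x$ on $[1/N,N]$. On $\Gamma$ and after $\tau$, replace $b$, $\delta$ and $\sigma$ by $b1_{\{t<\zeta\}}$, $\delta1_{\{t\le\zeta\}}$ and $\psi(c_{t\wedge\zeta})$. The new model is in $\mathcal C$. As $T^n$ is online, $Z^n_s$ and $Z^n_e$ are unchanged on $G_\varepsilon$, and we use their limits only there.

From now on $X$ is the new model. All constructions take place on $\Gamma$ and after $\tau$. Conditioning on $\Gamma$ affects neither stable convergence nor the dynamics after $\tau$. So, until Step 2 of Section 4.5, $\mathbb P$ stands for $\mathbb P(\cdot\mid\Gamma)$.

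By Itô's formula, on $[\tau,1]$ we have

$$d\sigma_t=b^\sigma_tdt+dM^\sigma_t+d\big(\delta^\sigma\star(\mu-\nu)\big)_t,\qquad d\langle M^\sigma,W\rangle_t=\rho_t\sigma_t\,dt.$$

The processes $\sigma$, $1/\sigma$, $\rho$ and $d\langle M^\sigma\rangle/dt$ are bounded, and $|\delta|^r\wedge1+|\delta^\sigma|^2\le J$ for one bounded integrable function $J$. The variable $\int_\tau^1(b^\sigma)^2dt$ is bounded in case (i), and the process $b^\sigma$ is bounded in case (ii).

We need a semimartingale substitute $\ell$ for $\rho$.

- In case (ii), $\rho=\Lambda/2\sigma^3$ on $[\tau,\zeta)$. We take $\ell_t=\psi_1(\Lambda_{t\wedge\zeta})/2\sigma_t^3$, where $\psi_1$ is smooth, has compact support and is the identity on $[-N,N]$. Then $\ell=\rho$ on $[\tau,\zeta)$.
- In case (i), $\ell$ is one of the averages $k\int_{(t-1/k)\vee\tau}^t\rho_u\,du$. These converge to $\rho$ in $L^4(dt\otimes\mathbb P)$ as $k\to\infty$.

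In both cases $\ell$ has a decomposition like that of $\sigma$, with coefficients $b^\ell,M^\ell,\delta^\ell,\rho^\ell$, and $b^\ell$ is bounded. The quantities $\ell$, $\rho^\ell$ and $d\langle M^\ell\rangle/dt$ are bounded, and $|\delta^\ell|^2\le J$ after enlarging $J$, with bounds independent of $k$.

### 4.2. A change of measure

Fix $\varepsilon$, a number $\theta>0$, and a smooth function $\chi$ with $0\le\chi\le1$ and compact support in $(s,e)$. Put

$$a_t=\big(1+\theta\sqrt{\Delta_n}\,\chi(t)\big)^{1/2},\qquad w=\frac12\int\chi(t)^2dt.$$

A *cell* is an interval $[t_0,t_0+\Delta_n)$ between two consecutive observation times. Let $\eta$ be the average of $a^2-1$ over the cell, and for $t=t_0+v$ in the cell set

$$\gamma_t=\frac{\eta}{\Delta_n+\eta v},\qquad \kappa_t=1+(\Delta_n-v)\gamma_t=\frac{(1+\eta)\Delta_n}{\Delta_n+\eta v},\qquad m_t=\gamma_t\int_{t_0}^t\sigma_u\,dW_u. \tag{4.2}$$

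We consider only $n$ so large that $\theta\sqrt{\Delta_n}\le1/4$ and that all cells with $\eta\ne0$ lie in $(s,e)$. Since $\gamma\le\theta/\sqrt{\Delta_n}$, for every $k\ge2$ we have

$$\mathbb E\Big(\sup_{t\in\text{cell}}|m_t|^k\Big)\le K_k\theta^k. \tag{4.3}$$

Let $\xi=m/\sigma$ and

$$L_n=\exp\Big(\int_s^e\xi_t\,dW_t-\frac12\int_s^e\xi_t^2\,dt\Big).$$

The integral of $\xi^2$ over a cell is at most $K\theta^2\sup_t(\int_{t_0}^t\sigma\,dW)^2$, and the martingale here has bracket at most $K\Delta_n$. For large $n$, Novikov's condition therefore holds on each cell. So $\mathbb Q_n=L_n\cdot\mathbb P$ is a probability, and it coincides with $\mathbb P$ on $\mathcal F_s$.

For constant $\sigma$, $\xi$ is the Föllmer drift [5] which multiplies the variance of the increment of $W$ over the cell by $1+\eta$.

**Lemma 4.1.** *The sequence $(L_n)$ is uniformly integrable, and $\mathbb Q_n(C)\to\mathbb P(C)$ for every $C\in\mathcal F$. Under $\mathbb Q_n$, the law of $\log L_n$ converges to $\mathcal N(\theta^2w/2,\theta^2w)$.*

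*Proof.* Let $\xi^\circ_t=\theta\chi(t_0)(W_t-W_{t_0})/\sqrt{\Delta_n}$. We have $\sqrt{\Delta_n}\gamma_t-\theta\chi(t_0)\to0$ uniformly, and

$$\int_{t_0}^t\sigma\,dW-\sigma_t(W_t-W_{t_0})=\int_{t_0}^t(\sigma_u-\sigma_{t_0})\,dW_u-(\sigma_t-\sigma_{t_0})(W_t-W_{t_0}).$$

As $\sigma$ is càdlàg and $\sigma$, $1/\sigma$ are bounded, dominated convergence gives $\mathbb E\int(\xi-\xi^\circ)^2dt\to0$.

By the independence of the cells, $\int(\xi^\circ)^2dt\to\theta^2w$ in probability. Moreover

$$\int\xi^\circ dW=\frac{\theta}{2\sqrt{\Delta_n}}\sum_i\chi((i-1)\Delta_n)\big((\Delta^n_iW)^2-\Delta_n\big).$$

By the central limit theorem for quadratic variation ([7], Theorem 5.4.2), this converges stably to an $\mathcal N(0,\theta^2w)$ variable $U$ independent of $\mathcal F$.

Hence $L_n$ converges stably to $L=e^{U-\theta^2w/2}$. Since $\mathbb E(L)=1=\mathbb E(L_n)$, the sequence is uniformly integrable. It follows that $\mathbb E(1_CF(L_n)L_n)\to\mathbb P(C)\,\mathbb E(F(L)L)$ for every bounded continuous $F$, which gives the other two claims. ∎

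In particular, convergence in $\mathbb P$-probability implies convergence in $\mathbb Q_n$-probability.

### 4.3. Another volatility with the same observations

Under $\mathbb Q_n$, the process $B=W-\int\xi\,dt$ is a Brownian motion and $\mu$ keeps its compensator. The drifts of $X$, $\sigma$ and $\ell$ become $b+m$, $b^\sigma+\rho m$ and $b^\ell+\rho^\ell m$.

We first remove the terms in $m$ without moving $X$ at the observation times. On each cell set

$$D_t=(\Delta_n-v)m_t,\qquad q_t=\int_{t_0}^t\kappa_u\ell_um_u\,dB_u,$$

$$\bar X_t=X_t+D_t+(\Delta_n-v)q_t,\qquad\bar\sigma_t=\sigma_t+\ell_tD_t.$$

The processes $D$ and $(\Delta_n-v)q$ are continuous and vanish at both ends of each cell. Inside a cell $d\gamma=-\gamma^2dt$, so $dm=\gamma\sigma\,dB$. Therefore

$$dD=-m\,dt+(\kappa-1)\sigma\,dB,\qquad d\big((\Delta_n-v)q\big)=-q\,dt+\kappa\ell D\,dB.$$

Adding these to $dX$, and applying the product formula to $\ell D$, we obtain

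$$d\bar X=(b-q)\,dt+\kappa\bar\sigma\,dB+d(\delta\star\mu), \tag{4.4}$$

$$d\bar\sigma=\big(b^\sigma+(\rho-\ell)m+R\big)dt+d\bar M+d\big((\delta^\sigma+D\delta^\ell)\star(\mu-\nu)\big). \tag{4.5}$$

Here

$$R=D(b^\ell+\rho^\ell m)+(\kappa-1)\rho^\ell c,$$

and $\bar M$ is the continuous $\mathbb Q_n$-local martingale given by

$$d\bar M=(dM^\sigma-\rho m\,dt)+D\,(dM^\ell-\rho^\ell m\,dt)+(\kappa-1)\ell\sigma\,dB.$$

Its bracket has density at most $K(1+D^2)$, with $K$ independent of $\varepsilon,\theta,\chi,\ell$ and $n$.

The volatility $\kappa\bar\sigma$ in (4.4) is not allowed in $\mathcal C$, because $\kappa$ jumps at the observation times. We remove these jumps by a deterministic time change $\varphi$, defined by

$$\int_0^{\varphi(t)}\kappa_u^2\,du=\int_0^ta_u^2\,du.$$

By (4.2), the integral of $\kappa^2$ over a cell is $(1+\eta)\Delta_n$, which is also the integral of $a^2$. So $\varphi$ fixes every observation time, and it is the identity outside $(s,e)$. Its derivative $\varphi'=a^2/(\kappa\circ\varphi)^2$ is piecewise continuous, is at most $2$, and satisfies $|\varphi'-1|\le K\theta\sqrt{\Delta_n}$. Define

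$$\widetilde X=\bar X\circ\varphi,\qquad\widetilde\sigma=a\,(\bar\sigma\circ\varphi),\qquad\widetilde W=\int(\varphi')^{-1/2}\,d(B\circ\varphi).$$

Under $\mathbb Q_n$, $\widetilde W$ is a Brownian motion for the filtration $(\mathcal F_{\varphi(t)})$. Since $(\kappa\circ\varphi)\sqrt{\varphi'}=a$, the continuous martingale part of $\widetilde X$ is $\int\widetilde\sigma\,d\widetilde W$.

The time-changed jump measure is Poisson with intensity $\varphi'(t)\,dt\,\lambda(dz)$. Give its atoms independent marks, uniform on $[0,\varphi'(t)]$, and add independent atoms with marks in $(\varphi'(t),2]$. This yields a time-homogeneous Poisson measure $\widetilde\mu$ with mark space $E\times[0,2]$. All jump coefficients are set to zero on the added atoms.

Thus $\widetilde X$ has the form (2.1), with volatility $\widetilde\sigma$. By (4.4) and (4.5), the drifts are

$$\widetilde b=\varphi'\,(b-q)\circ\varphi,\qquad\widetilde b^\circ=\varphi'\,(b^\circ-q)\circ\varphi,\qquad b^{\widetilde\sigma}=a'\,\bar\sigma\circ\varphi+a\varphi'\,\big(b^\sigma+(\rho-\ell)m+R\big)\circ\varphi. \tag{4.6}$$

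The jump coefficients of $\widetilde X$ and $\widetilde\sigma$ are $\delta\circ\varphi$ and $a\,(\delta^\sigma+D\delta^\ell)\circ\varphi$. By construction,

$$\widetilde X_{i\Delta_n}=X_{i\Delta_n}\ \text{ for all }i,\qquad(\widetilde X,\widetilde\sigma)=(X,\sigma)\ \text{ outside }(s,e). \tag{4.7}$$

Let $\widetilde Z^n$ be the normalized error of $T^n$ in the model $\widetilde X$, and put

$$\Xi_n=\sup_{t\in[s,e]}\big(|D_t|+|q_t|+|R_t|+|a'_t|+|\varphi'(t)-1|\big).$$

**Lemma 4.2.** *For fixed $\varepsilon,\theta,\chi$ and $\ell$, in $\mathbb Q_n$-probability we have $\Xi_n\to0$ and*

$$(Z^n_e-Z^n_s)-(\widetilde Z^n_e-\widetilde Z^n_s)-\theta\int_s^e\chi(t)f(c_t)\,dt\longrightarrow0. \tag{4.8}$$

*Proof.* It is enough to work under $\mathbb P$. By (4.3) with $k=8$, we have $\sup|m|=O_P(\Delta_n^{-1/8})$. Hence $\sup|D|(1+|m|)=O_P(\Delta_n^{3/4})$, and so $\sup|R|\to0$. Writing $dB=dW-\xi\,dt$ and using (4.3) again, we get $\mathbb E(\sup_{\text{cell}}q^4)\le K\Delta_n^2$, so that $\sup|q|\to0$. The last two terms of $\Xi_n$ are $O(\sqrt{\Delta_n})$.

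By (4.7), $T^n$ takes the same values in the two models. The difference of the two increments in (4.8) is therefore $\Delta_n^{-1/2}\int_s^e(g(\widetilde\sigma_t^2)-g(c_t))\,dt$. Since $\sup|D|=o_P(\sqrt{\Delta_n})$ and $g$ is $C^1$, we have, uniformly in $t$,

$$g(\widetilde\sigma_t^2)=g(c_{\varphi(t)})+\theta\sqrt{\Delta_n}\,\chi(t)f(c_{\varphi(t)})+o_P(\sqrt{\Delta_n}).$$

The middle term gives the integral in (4.8). It remains to consider

$$\int_s^e\big(g(c_{\varphi(t)})-g(c_t)\big)dt=\int_s^eg(c_{\varphi(t)})\big(1-\varphi'(t)\big)dt.$$

The function $1-\varphi'$ is $O(\sqrt{\Delta_n})$ and has integral zero over each cell. So $g(c_{\varphi(t)})$ may be replaced by $g(c_{\varphi(t)})-g(c_{t_0})$, which is bounded and tends to $0$ for almost all $t$. The integral is thus $o(\sqrt{\Delta_n})$. ∎

### 4.4. One large error

**Lemma 4.3.** *Let $\varepsilon$ satisfy (4.1) and let $M>0$. There exist $\chi$ and $\theta$ such that, for each choice of $\ell$,*

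$$\liminf_n\,\mathbb Q_n\big(|\widetilde Z^n_e-\widetilde Z^n_s|\ge M\big)>\pi.$$

*Proof.* Choose $\beta<1$ with $\alpha<2y^2\beta$, and choose $\chi$ with $\int\chi=\beta\varepsilon$. Then $w\le\beta\varepsilon/2$, so we can fix $w_1$ with

$$\frac w2<w_1<w_2:=\frac{y^2\beta^2\varepsilon}{2\alpha}.$$

By the definition of $\Sigma$, there are a number $x_1$ and an event $G\subset G_\varepsilon$, with $\mathbb P(G)>\pi$, on which

$$\mathbb P(|Z'_e-Z'_s|\ge x\mid\mathcal F)\le e^{-x^2/2\alpha\varepsilon}\qquad\text{for all }x\ge x_1.$$

Let $C_n=G\cap\{|Z^n_e-Z^n_s|\ge\theta y\beta\varepsilon\}$. For large $\theta$, stable convergence gives $\limsup_n\mathbb P(C_n)\le e^{-\theta^2w_2}$. We also have

$$\mathbb Q_n(C_n)\le e^{\theta^2w_1}\mathbb P(C_n)+\mathbb Q_n(\log L_n>\theta^2w_1).$$

By Lemma 4.1, with $\Phi$ the standard normal distribution function,

$$\limsup_n\mathbb Q_n(C_n)\le e^{-\theta^2(w_2-w_1)}+\Phi\Big(-\theta\,\frac{w_1-w/2}{\sqrt w}\Big).$$

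The right side tends to $0$ as $\theta\to\infty$, while $\mathbb Q_n(G)\to\mathbb P(G)$ for each $\theta$. So $\liminf_n\mathbb Q_n(G\setminus C_n)>\pi$ when $\theta$ is large.

On $G$ we have $\int\chi f(c)\,dt\ge y_1\beta\varepsilon$. By (4.8), on $G\setminus C_n$ and outside an event of vanishing $\mathbb Q_n$-probability,

$$|\widetilde Z^n_e-\widetilde Z^n_s|\ge\theta(y_1-y)\beta\varepsilon-1.$$

This exceeds $M$ when $\theta$ is large. ∎

### 4.5. Proof of Theorem 3.3

The model $\widetilde X$ depends on $n$, so Lemma 4.3 does not yet contradict Property $\mathcal R$. We now build one model which contains infinitely many of these perturbations.

*Step 1: The parameters.* Put $s_0=1$, and suppose that the choices of rank less than $j$ have been made. We make the following choices in order.

1. Take $d_j>0$ such that $(\tau,\tau+3d_j]$ lies in $(\tau,s_{j-1})$ and contains no observation time of the stages $n_1,\dots,n_{j-1}$.

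2. Take $\varepsilon_j\le d_j/2$ satisfying (4.1), and put $s_j=\tau+\varepsilon_j$, $e_j=\tau+2\varepsilon_j$. Let $O_j$ be the event on which $\zeta>e_j$, $\int_\tau^{e_j}(b^\sigma)^2dt\le2^{-j}$, and each of $X,\sigma,b,b^\circ$ stays within $2^{-j}d_j$ of its right limit at $\tau$ throughout $(\tau,e_j]$. We take $\varepsilon_j$ so small that $\mathbb P(O_j)>1-2^{-j}$.

3. Take $\chi_j$ and $\theta_j$ from Lemma 4.3, with $M=2j$.

4. Let $I_n=\int_{s_j}^{e_j}((\rho-\ell)m)^2dt$. In case (ii), $I_n=0$ on $O_j$. In case (i), (4.3) gives $\mathbb E(I_n)\le K\theta_j^2\|\rho-\ell\|_{L^4}^2$. The $L_n$ are uniformly integrable and do not depend on $\ell$. So we can take $\ell$ such that $\mathbb Q_n(I_n>2^{-j})\le2^{-j}$ for all large $n$.

5. By Lemmas 4.1 to 4.3, take $n_j>n_{j-1}$ so large that the measure $\mathbb Q^j=\mathbb Q_{n_j}$ satisfies

$$\mathbb Q^j\big(|\widetilde Z^{n_j}_{e_j}-\widetilde Z^{n_j}_{s_j}|\ge2j\big)\ge\pi,\qquad\mathbb Q^j(O'_j)\ge1-3\cdot2^{-j}, \tag{4.9}$$

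where $O'_j=O_j\cap\{\Xi_{n_j}\le2^{-j}\}\cap\{I_{n_j}\le2^{-j}\}$.

The intervals $[s_j,e_j+2d_j]$ are disjoint and decrease to $\tau$. We denote the objects of Section 4.3 at rank $j$ by $\widetilde X^j,\widetilde\sigma^j,\widetilde W^j,\widetilde\mu^j,\varphi_j$.

*Step 2: The model.* We stop conditioning on $\Gamma$. Draw $\omega$ according to $\mathbb P$. If $\omega\in\Gamma$, draw $\omega_1,\omega_2,\dots$ independently, $\omega_j$ having as its law a regular version of $\mathbb Q^j(\cdot\mid\mathcal F_{s_j})(\omega)$. Otherwise put $\omega_j=\omega$.

On $\mathcal F_{s_j}$ we have $\mathbb Q^j=\mathbb P(\cdot\mid\Gamma)$. So, given $\Gamma$, $\omega_j$ has law $\mathbb Q^j$. Moreover, each $\mathcal F_{s_j}$-measurable variable takes almost surely the same value at $\omega$ and at $\omega_j$.

Let $\mathcal F^*_t$ be generated by $\mathcal F_t$ for $\omega$, by $\mathcal F_{\varphi_j(t\wedge e_j)}$ for each $\omega_j$ with $s_j\le t$, and by the auxiliary marks and atoms up to time $t$. We augment this filtration in the usual way. By conditional independence, martingales evaluated at $\omega$ remain martingales. So do, on $\Gamma$, the increments over $[s_j,e_j]$ of $(\mathbb Q^j,(\mathcal F_{\varphi_j(t)}))$-martingales evaluated at $\omega_j$.

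Extend $\mu$ to the mark space $E\times[0,2]$ as in Section 4.3. Define $W^*$ and $\mu^*$ by following $\widetilde W^j(\omega_j)$ and $\widetilde\mu^j(\omega_j)$ on $\Gamma\times(s_j,e_j]$, and $W(\omega)$ and $\mu(\omega)$ elsewhere. By the characterizations of Lévy and Watanabe, these are a Brownian motion and a Poisson measure for $(\mathcal F^*_t)$.

We put $(X^*,\sigma^*)=(X,\sigma)(\omega)$, except on $\Gamma$ during the intervals $[s_j,e_j+2d_j]$. There the model makes a detour and then returns:

- on $[s_j,e_j]$, $(X^*,\sigma^*)=(\widetilde X^j,\widetilde\sigma^j)(\omega_j)$;
- on $[e_j,e_j+d_j]$, the difference $\sigma^*-\sigma(\omega)$ goes linearly to $0$, and $d(X^*-X(\omega))=(\sigma^*-\sigma(\omega))\,dW(\omega)$;
- on $[e_j+d_j,e_j+2d_j]$, $\sigma^*=\sigma(\omega)$, and the difference $X^*-X(\omega)$ goes linearly to $0$.

No jump is created at the junctions, and each slope is known at the start of its interval.

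*Step 3: $X^*$ belongs to $\mathcal C$.* Each detour has coefficients of the required form, so only their accumulation at $\tau$ has to be examined. By the Borel–Cantelli lemma, almost surely on $\Gamma$ we have $\omega\in O_j$ and $\omega_j\in O'_j$ for all large $j$.

For such $j$, (4.7) shows that $|X^*-X(\omega)|$ and $|\sigma^*-\sigma(\omega)|$ are at most $2^{1-j}d_j$ at time $e_j$. So the first slope is at most $2^{1-j}$ in absolute value. The second is at most $2^{1-j}(1+|U_j|)$, where $U_j$ is a centered Gaussian variable with variance at most $1$. Both slopes tend to $0$ almost surely. Together with (4.6), this gives the following.

- The two drifts of $X^*$ converge to $b_{\tau+}$ and $b^\circ_{\tau+}$ as $t\downarrow\tau$. They have one-sided limits at all other times. The jump coefficient of $X^*$ is $r$-dominated by $J$ after $\tau$.
- The bracket of the continuous martingale part of $\sigma^*$ has density at most $K(1+D^{*2})$, and its squared jump coefficient is at most $K(1+D^{*2})J$. Here $D^*$ equals $(D\circ\varphi_j)(\omega_j)$ on $[s_j,e_j]$ and $0$ elsewhere. It is adapted and continuous, including at $\tau$, and hence locally bounded.
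- In case (ii), the drift of $\sigma^*$ on $[s_j,e_j]$ is bounded by a fixed constant for large $j$, because $\rho=\ell$ there. In case (i), the integral of its square over $[s_j,e_j]$ is at most $K2^{-j}$ for large $j$.

The integrals of all these coefficients are therefore well defined on $[\tau,1]$. Each of $X^*-X_\tau$ and $\sigma^*-\sigma_\tau$ differs from the corresponding sum of integrals by a process which is constant on $(\tau,1]$. The constant is zero, since $(X^*,\sigma^*)_{s_j}=(X,\sigma)_{s_j}\to(X,\sigma)_\tau$. Itô's formula for $c^*=(\sigma^*)^2$ now shows that $X^*\in\mathcal C$.

*Step 4: The contradiction.* By the choice of the $d_k$, no observation time of stage $n_j$ falls in a detour of rank $k>j$. The detours of rank $k<j$ come after $e_j$. So, on $\Gamma$, the observations of $X^*$ at stage $n_j$ up to time $e_j$ are those of $\widetilde X^j(\omega_j)$. The two processes also have the same volatility on $[s_j,e_j]$.

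Since $T^{n_j}$ is online, its normalized error $Z^{*n_j}$ in the model $X^*$ satisfies

$$Z^{*n_j}_{e_j}-Z^{*n_j}_{s_j}=\big(\widetilde Z^{n_j}_{e_j}-\widetilde Z^{n_j}_{s_j}\big)(\omega_j)\qquad\text{on }\Gamma.$$

By (4.9), the event $\{\sup_{t\le1}|Z^{*n_j}_t|\ge j\}$ has probability at least $\pi\,\mathbb P(\Gamma)$ for every $j$. This contradicts Property $\mathcal R$ at the fixed model $X^*$. ∎

### 4.6. Proof of Theorem 3.2 and Corollary 3.4

In Theorem 3.2 the process $A$ is nondecreasing and $\Sigma(s,t)=A_t-A_s$. By the theorems of Lebesgue and Fubini, for almost every $\tau$ the derivative $A'_\tau$ exists almost surely. For such $\tau$, Theorem 3.3 gives $A'_\tau\ge\bar h(c_\tau)$ a.s. Since $A_t-A_s\ge\int_s^tA'_u\,du$, we obtain (3.2).

For part (a) of the corollary, take $Z''$ conditionally centered Gaussian, with independent increments and with the nondecreasing variance $A-V(\bar h)$.

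For part (b), apply Theorem 3.2 to $V^n+x(T^n-V^n)$ for all rational $x$. The conditional variance of $Z_t+x(Z'_t-Z_t)$ is minimal at $x=0$, so $Z_t$ and $Z'_t-Z_t$ are conditionally uncorrelated. For a Gaussian pair with independent increments, this implies the independence of the two processes. The conditional variance of $Z'_t-Z_t$ is then $A_t-V(\bar h)_t$, and the last claim follows. ∎

### 4.7. Proof of Proposition 3.1

By localization we may assume that $b$, $c$, $d\langle M^c\rangle/dt$ and $\int_0^1(b^c)^2dt$ are bounded, and that $|\delta|^r+|\delta^c|^2\le J$ for a bounded integrable $J$. Since $\int_t^{t+u}|b^c|\le K\sqrt u$, we still have

$$\mathbb E\Big(\sup_{v\le u}|c_{t+v}-c_t|^k\,\Big|\,\mathcal F_t\Big)\le K_ku\qquad(k\ge2).$$

Removing both the jumps of $X$ and the truncation changes $V^n$ by $o_P(\sqrt{\Delta_n})$, uniformly in time. This is the case $v=1$ of Lemma 4.4 in [8], in its nonoverlapping version, and its proof does not use the drift of $c$. So we take $X$ continuous and $u_n=\infty$.

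Let $H=k_n\Delta_n$, $c_i=c_{iH}$ and $y_t=X_t-X_{t_0}$, where $t_0=\Delta_n[t/\Delta_n]$. Then $H(\hat c_i-c_i)=N_i+R_i$, where

$$N_i=2\int_{iH}^{(i+1)H}y_t\,dX_t,\qquad R_i=\int_{iH}^{(i+1)H}(c_t-c_i)\,dt=\int_{iH}^{(i+1)H}((i+1)H-t)\,dc_t.$$

Write $\mathbb E_i$ for the conditional expectation given $\mathcal F_{iH}$. For $k\ge2$ we have

$$\mathbb E_i|N_i|^k\le K_k(\Delta_nH)^{k/2},\qquad\mathbb E_i|R_i|^k\le K_kH^{k+1},\qquad|\mathbb E_i(N_i^2)-2c_i^2\Delta_nH|\le K\Delta_nH^{3/2}.$$

Expanding around $c_i$ and using (3.1), we obtain, with sums over $i<[t/H]$,

$$V^n_t-V(g)_t=\sum_ig'(c_i)N_i+\frac1{2H}\sum_ig''(c_i)(N_i^2-2c_i^2\Delta_nH)+\frac1H\sum_ig''(c_i)N_iR_i+\mathrm{Rem}_t.$$

Here $\mathbb E\sup_t|\mathrm{Rem}_t|\le K(k_n^{-3/2}+H+\sqrt{\Delta_n/k_n})=o(\sqrt{\Delta_n})$.

In the second term, the compensator and the martingale part are both $O_P(\Delta_n/\sqrt H)=o_P(\sqrt{\Delta_n})$, uniformly in $t$.

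In the third term, the martingale part has variance at most $K\Delta_n\sqrt H$. For the compensator, split $N_i$ and $R_i$ into martingale and drift parts. The drift parts have $L^2$ norms at most $K\sqrt{\Delta_n}H$ and $KH^{3/2}\big(\mathbb E\int_{iH}^{(i+1)H}(1+(b^c)^2)dt\big)^{1/2}$, respectively. By the Cauchy–Schwarz inequality, they contribute $O(\sqrt{\Delta_nH})$ in $L^1$. The product of the two martingale parts contributes at most

$$K\int_0^1\mathbb E\big|\mathbb E(y_t\Lambda_t\mid\mathcal F_{t_0})\big|\,dt\le K\Delta_n+K\sqrt{\Delta_n}\int_0^1\big\|\Lambda_t-\mathbb E(\Lambda_t\mid\mathcal F_{t_0})\big\|_{L^2}\,dt.$$

We can choose $\Lambda$ bounded and predictable. The last integral then tends to $0$ by martingale convergence.

It remains to treat the first term. By Theorem 5.4.2 of [7], $2\Delta_n^{-1/2}\int y\,dX$ converges stably, as a process, to $\sqrt2\int c\,dW'$, where $W'$ is a Brownian motion independent of $\mathcal F$. For any bounded predictable $\Psi$,

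$$\Delta_n^{-1}\,\mathbb E\sup_{t\le1}\Big|\int_0^t\Psi y\,dX\Big|^2\le K\Big(\mathbb E\int_0^1\Psi^4dt\Big)^{1/2}.$$

We may thus approximate $g'(c_{H[t/H]})$ by a fixed step process. It follows that the first term, divided by $\sqrt{\Delta_n}$, converges stably as a process to $Z=\sqrt2\int g'(c)c\,dW'$. ∎
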